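\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{paralist}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\e}{{\mathbf e}}
\DeclareMathOperator{\dv}{div}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Pixelwise penalty error for TV minimization]{The pixelwise error of the quadratic penalty for total variation minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how large the penalty parameter $\beta$ in alternating minimization methods for total variation (TV) denoising must be for every pixel of the output to be accurate, whatever the size of the image. For the standard isotropic model the root mean square error is $O(\beta^{-1/2})$. We prove that the worst-case error at a single pixel is of exact order $(\log\beta)^{-3/2}$. The same law governs the dependence of the TV solution on the data: changes made at distance $r$, or of amplitude $1/r$, can move a pixel by order $(\log r)^{-3/2}$ and no more. The lower bounds come from an explicit image that acts as a cascade of electrical transformers, and the upper bounds from a cutoff that is constant along the streamlines of a planar flow. For three-dimensional images these errors do not tend to zero at all.
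\end{abstract}

\maketitle

\section{Introduction}
Total variation (TV) regularization \cite{rof} is a basic tool of image restoration, and it is most often computed in its isotropic form with forward differences. A popular approach replaces the discrete gradient by an auxiliary variable, ties the two together by a quadratic penalty with parameter $\beta$, and applies alternating minimization (AM). This paper concerns the error that the penalty introduces.

Many solvers for the TV model are available, among them dual projection methods \cite{beck,chambolle}, primal-dual methods \cite{pda,jacobs} and the split Bregman algorithm \cite{bregman}. The penalty approach underlies FTVd \cite{ftvd} and its accelerated version, the symmetric AM algorithm of Lei and Xie \cite{leixie}. These two methods converge to the solution $x_\beta$ of the penalized model, which is the Huber TV model \cite{burger}, and not to the TV solution $x^*$. In \cite{leixie} the single value $\beta=2^7$ is used for test images of different sizes, because the signal-to-noise ratio has stabilized by then. For denoising, a choice that ignores the image size is supported by a classical estimate: the root mean square of $x_\beta-x^*$ is $O(\beta^{-1/2})$ on every grid. See \eqref{l2} below, and \cite{bartels} for a recent treatment of the regularization error in function space. This leaves a natural question.

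\begin{quote}
\emph{Can one value of $\beta$ make every pixel accurate on images of every size, and how large must it be?}
\end{quote}

The classical estimate gives a pixelwise bound that grows with the image. Bounds in the maximum norm are usually derived from a comparison principle, which holds for anisotropic TV \cite{darbon} but not for the isotropic scheme; other shortcomings of that scheme are discussed in \cite{upwind,condat}. The question is closely related to the locality of TV denoising. Louchet and Moisan \cite{louchet} observed that in practice the influence of the data does not travel far. Elementwise statistical errors under Gaussian noise have recently been studied in \cite{zhang}. For the isotropic scheme we know of no earlier bound, on either the pixelwise penalty error or the influence of distant data, that tends to zero uniformly over all images.

The contributions of this paper are the following. For simplicity the fidelity parameter is $1$ in this summary.
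\begin{itemize}
\item We prove that the supremum of $\|x_\beta-x^*\|_\infty$ over all two-dimensional images is of exact order $(\log\beta)^{-3/2}$. Hence pixelwise accuracy $\epsilon$ can be guaranteed independently of the size, and the penalty needed is $\beta=\exp(\Theta(\epsilon^{-2/3}))$.
\item We obtain the sharp locality and the sharp maximum norm modulus of continuity of isotropic TV denoising. In particular, any method that passes information only between neighboring pixels needs $\exp(\Omega(\epsilon^{-2/3}))$ iterations to guarantee pixelwise accuracy $\epsilon$.
\item We show that in three dimensions the worst-case pixelwise error stays above a positive constant for every $\beta$. For anisotropic TV it is $O(\sqrt{\log\beta/\beta})$ in every dimension.
\end{itemize}
Several of our tools are classical. Energy estimates on nested squares are in the tradition of Saint-Venant's principle \cite{horgan}, and the decomposition of a flow into paths is standard \cite{ford}. Trees embedded in a lattice, and the difference between two and three dimensions, are familiar from the electrical proof of P\'olya's theorem \cite{doyle}. The new ingredients are the network of Section \ref{sect.3} and the cutoff of Lemma \ref{lem-cut}.

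Section \ref{sect.2} fixes the notation and records the optimality conditions. The extremal images are built in Section \ref{sect.3}. Section \ref{sect.4} states and proves the sharp estimates. Section \ref{sect.5} treats the three-dimensional and anisotropic models, and Section \ref{sect.6} concludes.

\section{Preliminaries}
\label{sect.2}
\subsection{TV model}
An $n\times n$ image is a real function on $(\Z/n\Z)^2$, which we identify with its periodic extension to $\Z^2$. Distances between pixels are measured in the maximum norm, and $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set. With $\e_1,\e_2$ the unit vectors, let
$$
D_ix:=(x_{i+\e_1}-x_i,\ x_{i+\e_2}-x_i),\qquad \dv:=-D^T.
$$
We say that the edges from $i$ to $i+\e_1$ and from $i$ to $i+\e_2$ \emph{belong to} the pixel $i$. A field $s=(s_i)$ with $s_i\in\R^2$ is then a flow $(s_\alpha)$ on the edges $\alpha$, and $(\dv s)_i$ is its net outflow at $i$. The upper or right endpoint of $\alpha$ is denoted by $\alpha^+$.

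Given data $f$ and $\mu>0$, the TV denoising model is
\begin{equation}
\label{TV}
\min_x\Big\{\sum_i|D_ix|+\frac\mu2\|x-f\|_2^2\Big\}.
\end{equation}
Its unique solution is denoted by $x^*=x^*(f)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{The symmetric alternating minimization algorithm}
The penalized model is
\begin{equation}
\label{TV-f}
\min_{x,z}\Big\{\Psi(x,z):=\sum_i|z_i|+\frac\beta2\|z-Dx\|_2^2+\frac\mu2\|x-f\|_2^2\Big\}.
\end{equation}
We write $x_\beta=x_\beta(f)$ for the $x$-part of its unique solution and set $x_\infty:=x^*$. Starting from $\widehat z^1=z^0$ and $t_1=1$, the algorithm of \cite{leixie} computes
\begin{equation}
\label{sam}
\begin{gathered}
\overline x^k=\arg\min_x\Psi(x,\widehat z^k),\quad
z^k=\arg\min_z\Psi(\overline x^k,z),\quad
x^k=\arg\min_x\Psi(x,z^k),\\
t_{k+1}=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),\qquad
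\widehat z^{k+1}=z^k+\frac{t_k-1}{t_{k+1}}(z^k-z^{k-1}).
\end{gathered}
\end{equation}
By \cite[Theorem 4.1]{leixie}, $\Psi(x^k,z^k)-\min\Psi=O(1/k^2)$ for each fixed problem. Since $\min_z\Psi(x,z)$ is strongly convex in $x$, it follows that $x^k\to x_\beta$.

\subsection{Optimality conditions}
Multiplying $x,z,f$ by $\mu$ replaces $(\mu,\beta)$ by $(1,\beta/\mu)$. We therefore take $\mu=1$ in all lemmas and proofs, and put $\gamma:=\mu/\beta\ge0$. Then $x=x_\beta(f)$ if and only if there are fields $z,p$ with
\begin{equation}
\label{kkt}
x=f+\dv p,\qquad D_ix=z_i+\gamma p_i,\qquad |p_i|\le1,\qquad z_i=|z_i|p_i .
\end{equation}
This includes \eqref{TV} as the case $\gamma=0$.

Let $(x,z,p)$ and $(x',z',p')$ solve \eqref{kkt} for $(f,\gamma)$ and $(f',\gamma')$, and set
$$
u:=x-x',\qquad w:=z-z',\qquad s:=p-p',\qquad g:=f-f'.
$$
We have $\langle s_i,w_i\rangle=(|z_i|+|z_i'|)(1-\langle p_i,p_i'\rangle)$ and $1-\langle p_i,p'_i\rangle\ge\frac12|s_i|^2$. Therefore
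\begin{equation}
\label{diff}
\dv s=u-g,\quad |s_i|\le2,\quad |D_iu-w_i|\le\gamma+\gamma',\quad
\langle s_i,w_i\rangle\ge\tfrac12|w_i||s_i|^2 .
\end{equation}
If $g=0$ and $\gamma'=0$, then $\|u\|_2^2=-\langle s,Du\rangle\le-\gamma\langle p-p',p\rangle\le\gamma n^2/4$. In the original units this is the classical estimate
\begin{equation}
\label{l2}
\|x_\beta-x^*\|_2\le\frac{n}{2\sqrt{\mu\beta}} .
\end{equation}

For the lower bounds we need a converse of \eqref{diff}.

\begin{definition}
A pair $(u,s)$ consisting of an image and a field is $\gamma$-admissible if at every pixel $|s_i|\le\frac12$ and, in addition, either $|D_iu|\le\gamma/2$ or
\begin{equation}
\label{adm}
\langle s_i,D_iu\rangle\ge\tfrac12|D_iu||s_i|^2 .
\end{equation}
\end{definition}

Note that \eqref{adm} holds wherever $s_i=0$ or $D_iu=0$. Admissibility is preserved when $\gamma$ increases and when $(u,s)$ is replaced by $(-u,-s)$.

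\begin{lemma}
\label{lem-real}
If $(u,s)$ is $\gamma$-admissible, then there is $f'$ with $\|f'\|_\infty\le4$ such that
$$
x^*(f')=0\qquad\text{and}\qquad x_\beta(f'+u-\dv s)=u .
$$
\end{lemma}
\begin{proof}
Let $p_i:=D_iu/\max\{\gamma,|D_iu|\}$, with $0/0=0$. We claim that $p':=p-s$ satisfies $|p'_i|\le1$. If $|D_iu|\le\gamma/2$, this follows from $|p_i|\le\frac12$. Otherwise \eqref{adm} says that the unit vector $\nu=D_iu/|D_iu|$ satisfies $|\nu-s_i|\le1$. The claim then follows because $p_i$ lies on the segment from $0$ to $\nu$. Put $f':=-\dv p'$. The triple $(0,0,p')$ solves \eqref{kkt} for $(f',0)$, and $(u,Du-\gamma p,p)$ solves it for $(f'+u-\dv s,\gamma)$.
\end{proof}

\section{An amplifying network}
\label{sect.3}
In this section we construct admissible pairs for which $u$ is large at one pixel. We call $u$ the \emph{voltage} and $-s$ the \emph{current}. The equation $\dv s=u$ says that each pixel absorbs a current equal to its voltage. Condition \eqref{adm} lets current move freely through a region of constant voltage.

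The key point is that a single pixel can act as a transformer. Suppose that the voltages at $i$, $i+\e_1$, $i+\e_2$ are $v$, $0$, $v'$, and that currents $a$ and $b$ flow from $i$ to $i+\e_1$ and $i+\e_2$, respectively. Then \eqref{adm} reads
\begin{equation}
\label{junction}
av-b(v'-v)\ge\tfrac12\sqrt{v^2+(v'-v)^2}\,(a^2+b^2).
\end{equation}
When $a=b$ is small, this allows $v'=(2-O(b))v$. Half of the current is thus lifted to almost twice the voltage, at the price of sending the other half to voltage zero. We arrange such pixels in a binary tree.

\subsection{The layout}
We work in $\Z^2$ and pass to the periodic grid at the end. Intervals denote sets of integers. Fix $L\ge1$ and let $B:=10\cdot2^L$. An index $1\le k<2^{L+1}$ has \emph{level} $\ell=\ell(k):=\lfloor\log_2k\rfloor$, and it is a \emph{leaf} if $\ell=L$. Define
$$
Y_k:=4(k-3\cdot2^{\ell})\in[-8\cdot2^\ell,\,-4\cdot2^\ell-4],\qquad c_k:=(4k,Y_k).
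$$
The numbers $Y_k$ are distinct multiples of $4$. They increase with $k$ within a level, and each level lies below the preceding one. We call $c_k$ a \emph{junction}. Define \emph{bars} and \emph{stems} by
$$
H_k:=[4\lfloor k/2\rfloor,\,4k-1]\times\{Y_k+1\},\qquad
V_k:=\{4k\}\times[Y_{2k}+1,\,Y_k-1],
$$
where the lower limit $Y_{2k}+1$ is replaced by $-B$ for a leaf. Let $\Gamma_0:=H_1$, let $\Gamma_k:=V_k$ for a leaf, and let $\Gamma_k:=V_k\cup H_{2k}\cup H_{2k+1}$ otherwise. With $S:=\{0,\e_1,\e_2\}$, the \emph{wires} are the sets
$$
W_k:=\Gamma_k+S,\qquad 0\le k<2^{L+1}.
$$
Each $\Gamma_k$ is connected, so $W_k$ is connected by the edges that belong to pixels of $\Gamma_k$. Directly from the definitions, $|W_0|=9$, and for $k\ge1$,
\begin{equation}
\label{size}
c_k\in W_k,\qquad c_k+\e_2\in W_{\lfloor k/2\rfloor},\qquad 2^{\ell+1}\le|\Gamma_k|\le32\cdot2^\ell .
\end{equation}

For $k\ge1$ the \emph{return path} $P_k$ follows the chain $k,\,2k+1,\,4k+3,\dots$ down to a leaf. It starts at $c_k+\e_1$ and steps to $c_k+2\e_1$. Whenever it has reached column $4m+2$, with $m$ the current member of the chain, it proceeds as follows. If $m$ is not a leaf, it descends to row $Y_{2m+1}+3$ and then runs right to column $4(2m+1)+2$. If $m$ is a leaf, it descends to row $-B$ and ends.

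\begin{lemma}
\label{lem-layout}
The wires are pairwise disjoint, the sets $P_k+S$ meet no wire, and each edge lies on at most one return path of each level.
\end{lemma}
\begin{proof}
The set $V_k+S$ lies in columns $4k,4k+1$ and in rows at most $Y_k$, and its only pixel in row $Y_k$ is $c_k$. The set $H_m+S$ lies in rows $Y_m+1,Y_m+2$. It meets the columns $4k,\dots,4k+3$ only if $k\le m\le2k+1$, and then one of three cases occurs.
\begin{compactenum}[(a)]
\item $m=k$. The only pixel of $H_m+S$ in these columns is $c_k+\e_2$.
\item $m>k$ and $\ell(m)=\ell(k)$. Then $H_m+S$ lies in rows at least $Y_k+5$.
\item $\ell(m)=\ell(k)+1$. Then $H_m+S$ lies in rows at most $Y_{2k+1}+2$, and in rows at most $Y_{2k}-2$ if $m<2k$.
\end{compactenum}
So $H_m+S$ meets $V_k+S$ only for $m\in\{2k,2k+1\}$, and the wires are disjoint.

The same three cases show that no wire meets $c_k+\e_1+S$ or the rectangle
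$$
[4k+2,4k+3]\times[Y_{2k+1}+3,\,Y_k+4],
$$
where the lower limit is $-B$ for a leaf. This covers the first pixel and the vertical runs of every return path. A horizontal run, enlarged by $S$, lies in $[4k+2,4m+3]\times[Y_m+3,Y_m+4]$ with $m=2k+1$. These rows meet no enlarged bar. The enlarged stems in these columns are $V_j+S$ with $k<j\le m$. Such a set lies in rows at least $Y_{2j}+1\ge Y_m+5$ if $\ell(j)=\ell(k)$, and in rows at most $Y_j\le Y_m$ otherwise.

Finally, an edge of a return path determines a member of its chain through its column or its row. The chains through a given index start at different levels.
\end{proof}

\subsection{Voltages and currents}
Let $o:=(0,-7)\in W_0$, and put $I:=1/(100L)$ and $v_*:=I^{3/2}/5$. We use two versions of the following construction. Version A is powered by a small change of the data, and version B by the penalty.

\bigskip
\centerline{\fbox{\parbox{0.96\textwidth}{
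{\bf Construction 1: An amplifying network with $L$ levels.}
\begin{compactenum}[\bf Step 1.]
\item Set $u=v_*$ on $W_0$, $u=v_\ell:=I^2(2-4I)^{-\ell}$ on each wire of level $\ell$, and $u=0$ elsewhere. In version B, multiply the voltage in row $y$ of each leaf wire by $\min\{1,(y+B)/2^L\}$. Let $\lambda_k:=\sum_{i\in W_k}u_i$.
\item Set $a_1:=I$ and $b_1:=\lambda_0$. If $k\ge1$ is not a leaf, set $a_m=b_m:=\frac12(a_k+b_k+\lambda_k)$ for $m=2k,2k+1$. Send the currents $a_k$ and $b_k$ from $c_k$ to $c_k+\e_1$ and $c_k+\e_2$.
\item Carry $a_k$ along $P_k$. In version A, withdraw it in equal parts at the last $2^L$ pixels of $P_k$. In version B, withdraw it at the last pixel.
\item Supply each leaf wire with the current $a_k+b_k+\lambda_k$. In version A, do so in equal parts at the lowest $2^L$ pixels of $V_k$. In version B, do so at the lowest pixel.
\item In each wire, route the current along a spanning tree of edges belonging to $\Gamma_k$, so that every pixel absorbs its voltage.
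\end{compactenum}
}}}
\bigskip

Step 5 is possible because, by Steps 2 and 4, the current entering $W_k$ exceeds the current leaving it by exactly $\lambda_k$. No edge of the spanning tree carries more than the total current entering the wire.

\begin{proposition}
\label{prop-net}
Let $n\ge20\cdot2^L$. On the $n\times n$ grid there are pairs $(u,s)$ of each of the following kinds with $u_o=\frac15(100L)^{-3/2}$.
\begin{compactenum}[\rm(A)]
\item The pair is $0$-admissible, $\|u-\dv s\|_\infty\le2^{-L}$, and $u=\dv s$ within distance $2^L$ of $o$.
\item The pair is $4^{-L}$-admissible and $u=\dv s$ everywhere.
\end{compactenum}
\end{proposition}
\begin{proof}
Since $(1-2I)^L\ge0.98$, we have $v_\ell\le I^22^{-\ell}/0.98$. By \eqref{size}, $\lambda_k\le100I^2$ for $k\ge1$. As $b_1=9v_*\le I$, induction on the level gives
$$
a_k+b_k\le2I+100I^2\ell\le3I .
$$
Hence the current entering a wire is at most $4I$, and by Lemma \ref{lem-layout} the return paths put at most $\frac32I(L+1)$ on any edge. All edge currents are therefore at most $0.04$, and $|s_i|\le\frac12$.

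We next check \eqref{junction} at the junctions. For $k\ge2$ we have $a=b\le\frac32I$ and $v'=(2-4I)v$. The left side is $4Ibv$, and the right side is at most $\sqrt2\,vb^2\le4Ibv$. For $k=1$ the left side is at least $I^3-9v_*^2=\frac{16}{25}I^3$, and the right side is at most $(2I^2+v_*)I^2\le0.04I^3$.

Every other pixel with $s_i\ne0$ lies in some $\Gamma_k$ or on a return path. There $D_iu=0$ by Lemma \ref{lem-layout}, except on the leaf stems in version B, where $|D_iu|\le2^{-L}v_L\le\frac124^{-L}$. So version A is $0$-admissible and version B is $4^{-L}$-admissible.

The function $u-\dv s$ is the current supplied from outside in Steps 3 and 4, a withdrawal counting as negative. In version A it is at most $2^{-L}$ in absolute value and is supported in the rows $[-10\cdot2^L,-9\cdot2^L]$, as (A) requires.

In version B it is supported on pixels $(h,-B)$ with $4\cdot2^L\le h<8\cdot2^L$, and its values $\tau_h$ satisfy $|\tau_h|\le0.04$. The network lies in the columns $[0,8\cdot2^L-1]$. Subtract from $(u,s)$ its translate by $9\cdot2^L\e_1$. For each $h$, send the current $\tau_h$ from $(h+9\cdot2^L,-B)$ down to row $-B-h$, left to column $h$, and up to $(h,-B)$. These paths have no common edge, and their edges belong to pixels below row $-B$, where $D_iu=0$. The new pair is thus $4^{-L}$-admissible, and $u=\dv s$ everywhere.

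Both configurations lie in $[0,17\cdot2^L]\times[-18\cdot2^L,0]$, so they keep these properties on the $n\times n$ grid.
\end{proof}

\section{Error analysis}
\label{sect.4}
We now state the main results. The first theorem answers the question raised in the introduction.

\begin{theorem}
\label{thm-penalty}
Let $\beta\ge4\mu$. For every $n$ and every $n\times n$ image $f$,
$$
\|x_\beta-x^*\|_\infty\le\frac{C}{\mu\,(\log(\beta/\mu))^{3/2}} .
$$
Conversely, for every $n\ge40\sqrt{\beta/\mu}$ there is an $n\times n$ image with $\|f\|_\infty\le4/\mu$ and
$$
\|x_\beta-x^*\|_\infty\ge\frac{c}{\mu\,(\log(\beta/\mu))^{3/2}} .
$$
\end{theorem}

The upper bound is a special case of a local stability estimate, which is sharp even without a penalty.

\begin{theorem}
\label{thm-local}
Let $r\ge2$ and let $o$ be a pixel.
\begin{compactenum}[\rm(i)]
\item Let $f,f'$ be images, possibly of different sizes, with $|f_i-f'_i|\le1/(\mu r)$ for all $i$ within distance $r$ of $o$. Then for all $\beta,\beta'\in[\mu r^2,\infty]$,
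$$
|x_\beta(f)_o-x_{\beta'}(f')_o|\le\frac{C}{\mu\,(\log r)^{3/2}} .
$$
\item For every $n\ge40r$ there are $n\times n$ images $f,f'$, bounded by $5/\mu$, that coincide within distance $r$ of $o$ and satisfy
$$
\|f-f'\|_\infty\le\frac1{\mu r},\qquad |x^*(f)_o-x^*(f')_o|\ge\frac{c}{\mu\,(\log r)^{3/2}} .
$$
\end{compactenum}
\end{theorem}

Say that a method has \emph{range} $r$ if its output at each pixel depends only on the data within distance $r$ of that pixel.

\begin{corollary}
\label{cor}
Let $0<\mu\epsilon\le10^{-4}$ and $T:=(\mu\epsilon)^{-2/3}$.
\begin{compactenum}[\rm(i)]
\item The iterates \eqref{sam} satisfy $\lim_k\|x^k-x^*\|_\infty\le\epsilon$ for all images of all sizes if $\beta\ge\mu\exp(CT)$, and only if $\beta\ge\mu\exp(cT)$.
\item A method of range $r\ge1$ that approximates $x^*$ to within $\epsilon$ at every pixel of every image exists if $r\ge\exp(CT)$, and only if $r\ge c\exp(cT)$.
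\end{compactenum}
\end{corollary}

\begin{remark}
With the usual starting points and step sizes, $k$ iterations of the methods in \cite{beck,chambolle,pda} have range $O(k)$. They therefore need exponentially many iterations in $T$ for a pixelwise guarantee. The same lower bound applies to the overlap needed when an image is denoised in independent tiles.
\end{remark}

\begin{remark}
For $n\approx40\sqrt{\beta/\mu}$, the right side of \eqref{l2} is $O(1/\mu)$. Up to a logarithmic factor, a single pixel can thus carry all the error that \eqref{l2} allows for the whole image. For $\mu\ge10$, adding $\frac12$ puts our examples in the usual intensity range $[0,1]$. They are worst-case examples with a small constant $c$, and they do not conflict with the experiments in \cite{leixie,louchet}.
\end{remark}

\subsection{Proof of Theorem \ref{thm-local}}
Let $Q_\rho$ be the set of pixels of $\Z^2$ within distance $\rho$ of the origin, and let $\partial Q_\rho$ be the set of edges with exactly one endpoint in $Q_\rho$. For integers $\rho\ge1$ we have $|\partial Q_\rho|\le12\rho$.

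Testing \eqref{diff} with an ordinary logarithmic cutoff gives only the exponent $1/2$. To obtain $3/2$ we cut off the flow $s$ by a factor that is constant along its streamlines, so that no new divergence is created. The following lemma does this, and its proof relies on the topology of the plane.

\begin{lemma}
\label{lem-cut}
Let $\rho_0>\rho_1>\dots>\rho_J\ge1$ be integers, $Q:=Q_{\rho_0}$ and $\sigma_j:=2^{j-J}$. Let $s$ be a flow with $|s_\alpha|\le2$ on the edges that meet $Q$. Then there are a flow $\tilde s$ on these edges and numbers $\zeta_i,\theta_i\in[0,1]$, $i\in Q$, such that:
\begin{compactenum}[\rm(a)]
\item $(\dv\tilde s)_i=\theta_i(\dv s)_i$ on $Q$, and $\tilde s_i=s_i$, $\theta_i=1$ on $Q_{\rho_J}$;
\item $|\tilde s_i-\zeta_is_i|\le|s_i|^2/\sigma_j$ for $i\in Q_{\rho_j}$ and $0\le j<J$;
\item $\displaystyle\Big(\sum_{\alpha\in\partial Q}\tilde s_\alpha^2\Big)^{1/2}\le10\sum_{j=0}^J\sigma_j\sqrt{\rho_j}+\Big(2\sum_{i\in Q}|(\dv s)_i|\Big)^{1/2}$.
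\end{compactenum}
\end{lemma}
\begin{proof}
Our construction will give $|\tilde s_\alpha|\le2$. By rational approximation and compactness we may therefore assume that all $s_\alpha$ are integer multiples of some $\delta>0$.

\emph{Streamlines.} Let $\Sigma$ be the closed square in $\R^2$ centered at the origin with half-side $\rho_0+\frac34$, and draw a small disc around each pixel of $Q$. Replace each edge $\alpha$ by $|s_\alpha|/\delta$ parallel segments close to it, which we call strands, oriented by the sign of $s_\alpha$. A strand joins two discs, or a disc and $\partial\Sigma$. In each disc, repeatedly choose an incoming and an outgoing strand that are adjacent in the cyclic order of the strands not yet joined, and join them by a chord. The chords do not cross, because all strands that are still free lie on one side of each chord already drawn. At the end, $|(\dv s)_i|/\delta$ strands remain free at $i$, and they are all incoming or all outgoing.

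We have obtained finitely many disjoint simple oriented curves. Call a curve a \emph{crosscut} if it has two endpoints on $\partial\Sigma$. The crosscuts divide $\Sigma$ into regions. These regions are the vertices of a tree whose edges are the crosscuts. We root the tree at the region containing $(\frac12,\frac12)$.

\emph{The cutoff.} The \emph{class} of a crosscut is the largest $j$ such that it visits the disc of a pixel of $Q_{\rho_j}$. Give it the weight $\delta/\sigma_j$ if $j<J$, and the weight $0$ if $j=J$. On a region whose weighted distance from the root is $t$, set $\zeta:=\max\{1-t,0\}$. A curve that is not a crosscut lies in one region and receives the value of that region. A crosscut receives the smaller of the values on its two sides. Define $\tilde s$ by letting each strand carry $\delta$ times the value of its curve, and let $\zeta_i$ be the value at the point $i+(\frac12,\frac12)$. The dual segment of an edge is the unit segment that joins the centers of the two adjacent lattice squares.

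\emph{Proof of (a).} Joined strands carry equal amounts, and the free strands at $i$ all have the same direction. This gives $\theta_i\in[0,1]$. The dual segments of the edges meeting $Q_{\rho_J}$ form a connected set that contains $(\frac12,\frac12)$, and every crosscut they meet has weight $0$. Hence all strands on these edges have the value $1$.

\emph{Proof of (b).} Let $\alpha$ be an edge belonging to $i\in Q_{\rho_j}$. Its dual segment has $i+(\frac12,\frac12)$ as an endpoint. It meets at most $|s_\alpha|/\delta$ crosscuts, each of class at least $j$ and hence of weight at most $\delta/\sigma_j$. So the value of each strand of $\alpha$ is within $|s_\alpha|/\sigma_j$ of $\zeta_i$. Thus $|\tilde s_\alpha-\zeta_is_\alpha|\le s_\alpha^2/\sigma_j$, and we add over the two edges.

\emph{Proof of (c).} A dual segment crosses all its strands in the same direction. Since a crosscut separates $\Sigma$, successive crossings of one crosscut would have opposite directions. Hence the segment meets each crosscut at most once, and it traces a simple path in the tree. Such a path first approaches the root and then recedes from it. On each of these two parts, the crosscuts of positive value have total weight less than $1$. Consequently each edge carries at most $2\sigma_j/\delta$ strands from crosscuts of class $j$ and positive value. This is also true for $j=J$, because $|s_\alpha|\le2=2\sigma_J$.

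Every crosscut of class $j$ uses an edge of $\partial Q_{\rho_j}$, so at most $24\rho_j\sigma_j/\delta$ of them have positive value. Each has two strands on $\partial Q$. Their contribution to $(\tilde s_\alpha)_{\alpha\in\partial Q}$ therefore has maximum norm at most $2\sigma_j$ and $\ell^1$ norm at most $48\rho_j\sigma_j$. Its Euclidean norm is at most $10\sigma_j\sqrt{\rho_j}$. Any other curve that reaches $\partial\Sigma$ does so once, and its other end is a free strand. The contribution of these curves has maximum norm at most $2$ and $\ell^1$ norm at most $\sum_Q|\dv s|$. The triangle inequality gives (c).
\end{proof}

For the next lemma, let $u,w,s,g$ satisfy \eqref{diff} on $\Z^2$, and assume that
\begin{equation}
\label{small}
r\ge16^4,\qquad \gamma,\gamma'\le r^{-2},\qquad |g_i|\le1/r\quad\text{on }Q_r .
\end{equation}
Then $|u_i|\le9$ on $Q_r$. Let $M\ge1$ be the largest integer with $16^M\le r^{1/4}$, and define
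$$
F_m:=\sum_{i\in Q_{16^m}}\big(u_i^2+\langle s_i,w_i\rangle\big),\qquad \Delta_m:=F_m-F_{m-1}\ge0 .
$$

\begin{lemma}
\label{lem-energy}
There is an absolute constant $C_1$ such that $F_M\le C_1$ and, for $1\le J\le m\le M$,
\begin{equation}
\label{rec}
F_{m-J}\le C_1\big(2^JA_{m,J}+8^{-J}\big),\qquad\text{where}\quad A_{m,J}:=\sum_{j=0}^{J-1}2^{-j}\Delta_{m-j}.
\end{equation}
\end{lemma}
\begin{proof}
Take $0\le\eta\le1$ with $\eta=1$ on $Q_{r/2}$, $\eta=0$ outside $Q_{r-1}$, and $|D_i\eta|\le C/r$. Multiplying $\dv s=u-g$ by $\eta^2u$ and summing by parts gives
$$
\sum_i\eta_i^2\big(u_i^2+\langle s_i,D_iu\rangle\big)=\sum_i\eta_i^2u_ig_i-\sum_\alpha s_\alpha u_{\alpha^+}D_\alpha(\eta^2).
$$
Since $|D_\alpha(\eta^2)|\le Cr^{-1}(\eta_{\alpha^+}+r^{-1})$, Young's inequality bounds the right side by $\frac12\sum\eta_i^2u_i^2+C$. Replacing $D_iu$ by $w_i$ changes the left side by at most $C$. Hence $F_M\le C$.

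Now fix $m$ and $J$, and write $A=A_{m,J}$ and $\sigma=2^{-J}$. By averaging, there is an integer $\rho_0$ strictly between $16^{m-1}$ and $16^m$ such that $Q=Q_{\rho_0}$ satisfies
\begin{equation}
\label{trace}
\sum_{\alpha\in\partial Q}u_{\alpha^+}^2\le C\,16^{-m}\Delta_m\le C\,16^{-m}A .
\end{equation}
Apply Lemma \ref{lem-cut} with $\rho_j=16^{m-j}$ for $1\le j\le J$. Summation by parts gives
\begin{equation}
\label{parts}
\sum_{i\in Q}\big(u_i(\dv\tilde s)_i+\langle\tilde s_i,D_iu\rangle\big)\le\sum_{\alpha\in\partial Q}|\tilde s_\alpha||u_{\alpha^+}| .
\end{equation}

By (a) and \eqref{small}, the left side of \eqref{parts} differs from $\sum_Q(\theta_iu_i^2+\langle\tilde s_i,w_i\rangle)$ by at most $C|Q|/r\le Cr^{-1/2}\le C\sigma^3$. In the latter sum, the pixels of $Q_{\rho_J}$ contribute $F_{m-J}$. For $i\in Q_{\rho_j}\setminus Q_{\rho_{j+1}}$, property (b) and the last inequality of \eqref{diff} give
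$$
\langle\tilde s_i,w_i\rangle\ge\zeta_i\langle s_i,w_i\rangle-\frac{|w_i||s_i|^2}{\sigma_j}\ge-\frac{2}{\sigma_j}\langle s_i,w_i\rangle .
$$
The left side of \eqref{parts} is therefore at least $F_{m-J}-2A/\sigma-C\sigma^3$.

For the right side, apply the Cauchy--Schwarz inequality on each annulus and use $\Delta_{m-j}\le2^jA$. This gives
$$
\sum_Q|\dv s|\le C\sum_{j<J}16^{m-j}\sqrt{\Delta_{m-j}}+C\,16^{m-J}\sqrt{F_{m-J}}+\frac{|Q|}r\le C\,16^m\big(\sqrt A+\sigma^2\big).
$$
Moreover $\sum_j\sigma_j\sqrt{\rho_j}\le2\sigma4^m$. By (c) and \eqref{trace}, the right side of \eqref{parts} is at most $C(\sigma A^{1/2}+A^{3/4})$. Both $\sigma A^{1/2}$ and $A^{3/4}$ are weighted geometric means of $A/\sigma$ and $\sigma^3$, so \eqref{rec} follows.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm-local}]
(i) Translate $o$ to the origin. The difference of the two solutions satisfies \eqref{diff}, and $|u_0|\le9$. We may therefore assume $r\ge16^4$, so that \eqref{small} holds. Fix an integer $N\ge24C_1$ and let
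$$
m_J:=M-(N+1)(2^J-2),\qquad J\ge1 .
$$
We claim that $F_{m_J}\le N8^{-J}$ whenever $m_J\ge0$. For $J=1$ this follows from $F_M\le C_1$. Suppose that it holds for $J$ and that $m_{J+1}\ge0$. The $N2^J$ integers $m$ with $m_J-N2^J<m\le m_J$ satisfy $m-J\ge m_{J+1}$. The sum of $A_{m,J}$ over these $m$ is at most $2F_{m_J}$. For one of them we thus have $2^JA_{m,J}\le2F_{m_J}/N\le2\cdot8^{-J}$, and \eqref{rec} gives
$$
F_{m_{J+1}}\le F_{m-J}\le3C_18^{-J}\le N8^{-J-1}.
$$
This proves the claim. The largest $J$ with $m_J\ge0$ satisfies $(N+1)2^{J+1}>M$. Hence
$$
u_0^2\le F_{m_J}\le N(2N+2)^3M^{-3}\le C(\log r)^{-3}.
$$

(ii) Take $L=\lceil\log_2r\rceil$, so that $r\le2^L\le2r$. Apply Lemma \ref{lem-real} with $\gamma=0$ to the pair in Proposition \ref{prop-net}(A), translated if necessary. The images $f'$ and $f:=f'+u-\dv s$ have the required properties, since $x^*(f)-x^*(f')=u$.
\end{proof}

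\subsection{Proofs of Theorem \ref{thm-penalty} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm-penalty}]
Let $r=\sqrt{\beta/\mu}$. The upper bound is Theorem \ref{thm-local}(i) with $f'=f$ and $\beta'=\infty$, applied at every pixel. For the lower bound take $L=\lceil\log_2r\rceil$. Then $4^{-L}\le\gamma$, so the pair in Proposition \ref{prop-net}(B) is $\gamma$-admissible. As $u=\dv s$, Lemma \ref{lem-real} gives one image $f$ with $x^*(f)=0$ and $x_\beta(f)=u$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $x^k\to x_\beta$, part (i) follows from Theorem \ref{thm-penalty} when $\beta\ge4\mu$. Smaller values of $\beta$ are excluded by Proposition \ref{prop-net}(B) with $L=1$, which gives the error $2\cdot10^{-4}/\mu>\epsilon$.

For the existence in (ii), solve \eqref{TV} on the window of radius $\lfloor r\rfloor$ around each pixel, regarded as a periodic image, and keep the central value. Theorem \ref{thm-local}(i) bounds the error. Conversely, a method of range $r$ returns the same value at $o$ for the two images of Theorem \ref{thm-local}(ii), taken with radius $2r$. Hence $2\mu\epsilon\ge c(\log2r)^{-3/2}$.
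\end{proof}

\section{Comparison with other models}
\label{sect.5}
In this section we show that the logarithmic law depends on both the dimension and the Euclidean norm in \eqref{TV}.

\subsection{Three-dimensional images}
Consider \eqref{TV} and \eqref{TV-f} on $(\Z/n\Z)^3$, with $D_ix\in\R^3$ the vector of the three forward differences. Lemma \ref{lem-real} holds with the same proof and with $\|f'\|_\infty\le6$.

\begin{theorem}
\label{thm-3d}
In three dimensions, for every $\beta<\infty$ there is an image with $\|f\|_\infty\le6/\mu$ and $\|x_\beta-x^*\|_\infty\ge10^{-5}/\mu$. For every $r\ge2$ there are images $f,f'$ of the same size that coincide within distance $r$ of a pixel $o$ and satisfy
$$
\|f-f'\|_\infty\le\frac1{\mu r},\qquad |x^*(f)_o-x^*(f')_o|\ge\frac{10^{-5}}\mu .
$$
\end{theorem}
\begin{proof}
We stack copies of the planar layout, so that many junctions work in parallel. Let $\widehat\Gamma_0:=\Gamma_0\times\{0\}$ and $\widehat\Gamma_k:=\Gamma_k\times[0,2^{\ell+1}-1]$ for $k\ge1$. The wires $\widehat W_k:=\widehat\Gamma_k+\{0,\e_1,\e_2,\e_3\}$ lie in $W_k\times\Z$, so they are disjoint. Give $\widehat W_0$ the voltage $v_{-1}=v_*:=10^{-5}$, give each wire of level $\ell$ the voltage
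$$
v_\ell:=v_{\ell-1}/\kappa_\ell,\qquad \kappa_\ell:=3\big(1-\tfrac18(\tfrac34)^\ell\big),
$$
and set $u=0$ elsewhere. Since $\prod_{\ell\ge0}(\kappa_\ell/3)\ge\frac12$, we have $v_\ell\le3^{-\ell}v_*$. By \eqref{size}, the sums $\lambda_k$ of $u$ over the wires satisfy $\lambda_0=13v_*$ and $\lambda_k\le256\,(\frac43)^\ell v_*$.

The junctions of wire $k\ge1$ are $(c_k,t)$ for $0\le t<2^\ell$. At each of them the third difference of $u$ vanishes. Send the current $b_k$ in the direction $\e_2$, into $\widehat W_{\lfloor k/2\rfloor}$, and the current $2b_k$ in the direction $\e_1$ and then along $P_k\times\{t\}$. The wires are balanced if
$$
b_1:=\lambda_0,\qquad b_{2k}=b_{2k+1}:=\tfrac34b_k+2^{-\ell-2}\lambda_k .
$$
For a leaf $k$ we define $b_{2k}$ by the same formula and supply the current $2b_{2k}$ in each of the slices $0\le t<2^{L+1}$. The recursion gives
$$
(\tfrac43)^{\ell}\,b_k\le\Big(13+\tfrac{256}{3}\sum_{j\ge0}(\tfrac89)^j\Big)v_*=781v_*<0.01 .
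$$
At a junction, the left side of \eqref{junction} is $(3-\kappa_\ell)b_kv_\ell=\frac38(\frac34)^\ell b_kv_\ell$ and the right side is at most $6b_k^2v_\ell$. So \eqref{junction} holds. By Lemma \ref{lem-layout}, the return paths put at most $\sum_\ell0.02(\frac34)^\ell=0.08$ on any edge.

It remains to route the current inside the wires. For $\widehat W_0$ we use a spanning tree. For $k\ge1$, the currents that enter, leave or are absorbed in one slice of $\widehat W_k$ have total absolute value at most $\omega:=0.06$. The net current that must pass from one slice to the next is thus at most $2^{\ell+1}\omega$. Spread it evenly over the $|\Gamma_k|\ge2^{\ell+1}$ edges above $\Gamma_k$. This balances every pixel of the top slice $\Gamma_k\times\{2^{\ell+1}\}$. In every other slice, the remaining imbalances sum to zero and have total absolute value at most $2\omega$. A spanning tree of that slice removes them with edge currents at most $\omega$.

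All edge currents are now at most $0.08$, and $D_iu=0$ at every pixel with $s_i\ne0$ other than the junctions. If we supply and withdraw current in each slice as in version A of Construction 1, we obtain a pair as in Proposition \ref{prop-net}(A), with $u_o=v_*$. Alternatively, we supply and withdraw it in row $-B$ and join the network, slice by slice, to a negated translate as in the proof of Proposition \ref{prop-net}(B). The joining edges belong to pixels with $|D_iu|\le v_L$. This pair is therefore $3^{-L}$-admissible and satisfies $u=\dv s$. Since $v_*$ does not depend on $L$, both assertions follow from Lemma \ref{lem-real} by taking $L$ large.
\end{proof}

\subsection{Anisotropic TV}
Replace the Euclidean norms $|D_ix|$ and $|z_i|$ in \eqref{TV} and \eqref{TV-f} by $\ell^1$ norms. The edges of a pixel are then no longer coupled, and the pixelwise error is nearly as small as the root mean square error.

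\begin{proposition}
For the anisotropic model on $(\Z/n\Z)^d$ and $\beta\ge\mu$,
$$
\|x_\beta-x^*\|_\infty\le5d\,\sqrt{\frac{\log(3\beta/\mu)}{\mu\beta}} .
$$
\end{proposition}
\begin{proof}
Conditions \eqref{kkt} now hold edge by edge. For $u=x_\beta-x^*$ we obtain $u=\dv s$ and $|s_\alpha|\le2$, with $s_\alpha D_\alpha u\ge0$ whenever $|D_\alpha u|>\gamma$. For $\lambda\ge1$ define $\psi_i:=u_i-\gamma\|i\|_1$ and $\varphi_i:=\exp(\lambda\psi_i)$ on $\Z^d$. If $|D_\alpha\psi|>2\gamma$, then $D_\alpha u$ has the same sign and exceeds $\gamma$ in absolute value, so $s_\alpha D_\alpha\varphi\ge0$. Otherwise $|s_\alpha D_\alpha\varphi|$ is at most $2\lambda\gamma$ times the sum of $\varphi$ at the endpoints of $\alpha$. Hence
$$
\sum_iu_i\varphi_i=-\sum_\alpha s_\alpha D_\alpha\varphi\le4d\lambda\gamma\sum_i\varphi_i .
$$
With $y_i:=\lambda(u_i-4d\lambda\gamma)$, this says $\sum_iy_ie^{y_i}e^{-\lambda\gamma\|i\|_1}\le0$. Since $ye^y\ge-1$, we get $y_0e^{y_0}\le\sum_ie^{-\lambda\gamma\|i\|_1}\le(3/\gamma)^d$. Thus $u_0\le4d\lambda\gamma+d\log(3/\gamma)/\lambda$. Choose $\lambda=\sqrt{\log(3/\gamma)/\gamma}$. The same argument applies to $-u$ and to every pixel.
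\end{proof}

\section{Conclusions}
\label{sect.6}
We have determined the worst-case pixelwise error of the quadratic penalty for isotropic TV denoising. In two dimensions it is of order $\mu^{-1}(\log(\beta/\mu))^{-3/2}$, and the same law describes the locality and the maximum norm stability of the TV solution. In three dimensions no penalty parameter gives arbitrarily small pixelwise error uniformly in the size, while for anisotropic TV a polynomially large parameter is enough. Our results concern denoising and worst-case data. We have not treated blurring operators, and it would be interesting to know whether random noise in $f$ destroys the amplification.

\end{document}
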